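# The long-horizon mean-variance frontier without bankruptcy for jump diffusions with bounded jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with mean-variance portfolio selection when wealth must stay nonnegative. The market is arbitrage-free and has one stock with constant coefficients, bounded jumps and positive excess return. Without the constraint, the best squared Sharpe ratio at horizon $T$ is $e^{\Lambda T}-1$, where $\Lambda$ is the squared instantaneous Sharpe ratio. We determine the exponent that replaces $\Lambda$ as $T\to\infty$, for every exponential order of the target excess return. For a fixed discounted target it equals $\inf_{p\ge2}\Lambda(p)$, where $\Lambda(p)$ is the best decay rate of the $p$-th moment of the unconstrained tracking error. It can be any fraction in $(0,1]$ of $\Lambda$, and a very rare upward jump can push it far below both $\Lambda$ and the minimal entropy rate. The result is applied to the growth of the optimal mean-variance objective.

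*MSC subject classifications:* 93E20; 91G10; 60G51; 60F10

*Keywords:* Stochastic systems with jumps; Mean-variance portfolio selection; Bankruptcy prohibition; Long horizon

## 1. Introduction

We study an investor whose discounted wealth, normalized to start at one, follows

$$
X_t=1+\int_0^t\pi_s\,dR_s,\qquad R_t=at+\sigma B_t+\int_0^t\!\!\int z\,\widetilde N(ds,dz). \tag{1.1}
$$

Here $\pi$ is the discounted amount held in the stock, and the excess return $R$ has Lévy measure $\nu$. The aim is to minimize $\operatorname{Var}[X_T]$ for a given mean $m>1$, subject to $X\ge0$.

Chighoub and Mezerdi [4, Section 4] treat the mean-variance problem, with bounded jumps, as an application of their mean-field maximum principle. For constant coefficients their Theorem 4.3 gives the frontier

$$
\frac{(m-1)^2}{\operatorname{Var}[X_T]}=e^{\Lambda T}-1,\qquad \Lambda=\frac{a^2}{\sigma^2+\int z^2\nu(dz)}. \tag{1.2}
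$$

Their definition of admissibility includes nonnegative wealth, but this condition is not checked for their feedback. When $\sigma\ne0$, the resulting wealth is unbounded below. Thus (1.2) is the frontier of the unconstrained problem (see also [6]), and only an upper bound for admissible portfolios. We ask how much of it can be attained.

The constrained problem was solved for complete Brownian markets by Korn and Trautmann [11] and by Bielecki, Jin, Pliska and Zhou [2]. Cone constraints were added in [12], and a duality approach appears in [16]. With jumps, wealth can overshoot its target. This effect is central to the no-shorting problem of Shi and Xu [15], to free cash flows [5], and to monotone mean-variance preferences [3]. These last problems are positively homogeneous in the distance to the target, a property that the constraint $X\ge0$ destroys. We know of no earlier determination of the long-horizon frontier with both jumps and this constraint.

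Our main result, Theorem 3.1, gives the exact exponent of the frontier for an arbitrage-free model (1.1) with bounded jumps and $a>0$. For fixed $m$ it is

$$
r_*=\inf_{p\ge2}\Lambda(p),
$$

where $\Lambda(p)$ is the best decay rate of $\mathbb E|m-X_T|^p$ without the constraint. The numbers $\Lambda(p)$ belong to the theory of $q$-optimal martingale measures [1,10]. They join $\Lambda(2)=\Lambda$ to the entropy rate $H$ of the minimal entropy martingale measure [7]. The infimum can be far below both of these endpoints. So although the criterion is a variance, the frontier can be governed by a high moment of the jumps.

The main difficulty is the lower bound. If $|m-X_T|$ were bounded, its second moment would control all higher moments. But the constraint bounds only one side, and the investor might exploit the region above the target. We exclude this with a test function whose order of growth decreases slowly from $p$ to $2$ in that region.

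For exponentially growing targets we also use the duality between downside risk and negative power utility, due in factor models to Hata, Nagai and Sheu [8] and surveyed in [14]. Lemma 3.3 adapts that argument to the constant optimal proportions of Lévy markets [13]. For exponentially small excess returns, our answer has the form of Hopf's formula [9].

Section 2 contains the assumptions and notation. Section 3 states the main theorem and proves the two matching bounds. Section 4 gives examples and treats the objective of [4].

## 2. Assumptions and problem formulation

We work with the usual augmented filtration of a Brownian motion $B$ and an independent Poisson random measure $N$. Its compensator is $\nu(dz)dt$, and $\widetilde N$ is the compensated measure. The following assumptions hold throughout.

**(H1)** The coefficients $a,\sigma$ are constant, $\nu$ has bounded support, and $\int z^2\nu(dz)<\infty$.

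**(H2)** We have $a>0$, and $R$ is not an increasing process. That is, either $\sigma\ne0$, or $\nu$ charges $(-\infty,0)$, or all jumps are positive and $a<\int z\,\nu(dz)\le\infty$.

The second part of (H2) excludes arbitrage.

**Notation.** Put $M=\max(\operatorname{supp}\nu\cup\{0\})$ and $\ell=-\min(\operatorname{supp}\nu\cup\{0\})$. The stochastic exponential is denoted by $\mathcal E$.

**Definition 2.1.** A portfolio $\pi$, or its wealth $X$, is admissible on $[0,T]$ if $\pi$ is predictable, $\mathbb E\int_0^T\pi_t^2dt<\infty$, and $X_t\ge0$ for all $t\le T$.

For $m>1$ define, with $\inf\emptyset=\infty$,

$$
V_T(m)=\inf\{\operatorname{Var}[X_T]:X\text{ admissible},\ \mathbb E[X_T]=m\},\qquad S_T(m)=\frac{(m-1)^2}{V_T(m)}.
$$

If $X$ is admissible and $0<s\le1$, then $1+s(X-1)$ is admissible and has the same Sharpe ratio. Hence $S_T$ is nonincreasing. For $c>m$ and admissible $X$, the same scaling gives

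$$
\mathbb E[(c-X_T)^2]\le(c-m)^2\quad\Longrightarrow\quad V_T(m)\le\mathbb E[(c-X_T)^2], \tag{2.1}
$$

because the left inequality forces $\mathbb E[X_T]\ge m$.

For $p\ge2$ and $k>0$, introduce

$$
\begin{aligned}
\lambda(p,v)&=pav-\tfrac12p(p-1)\sigma^2v^2-\int\big(|1-vz|^p-1+pvz\big)\nu(dz),\\
h(u)&=au-\tfrac12\sigma^2u^2-\int\big(e^{-uz}-1+uz\big)\nu(dz),\\
\phi(k,\theta)&=ka\theta-\tfrac12k(k+1)\sigma^2\theta^2-\int\big((1+\theta z)^{-k}-1+k\theta z\big)\nu(dz).
\end{aligned}
$$

Here $u,v\in\mathbb R$, while $\theta\ge0$ satisfies $\theta\ell\le1$, and $0^{-k}=\infty$. The function $\lambda$ is concave in each variable separately. We write $\lambda^+$ for the same expression with $|1-vz|$ replaced by $(1-vz)^+$. Set

$$
\Lambda(p)=\sup_v\lambda(p,v),\qquad H=\sup_uh(u),\qquad \Gamma(k)=\sup_\theta\phi(k,\theta),
$$

and

$$
W(\beta)=\inf_{p\ge2}\{\Lambda(p)+p\beta\}\quad(\beta\ge0),\qquad r_*=W(0).
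$$

Note that $\Lambda(2)=\Lambda$.

The generator associated with $dY=-\alpha\,dR$ is

$$
\mathcal L^\alpha f(y)=-a\alpha f'(y)+\tfrac12\sigma^2\alpha^2f''(y)+\int\big(f(y-\alpha z)-f(y)+\alpha zf'(y)\big)\nu(dz).
$$

For $f(y)=|y|^p$ it satisfies $\mathcal L^{vy}f(y)=-\lambda(p,v)f(y)$, which explains the meaning of $\Lambda(p)$. We shall twice use the elementary bound

$$
|q\log q|\le\max(1,q)\,|q-1|,\qquad q>0. \tag{2.2}
$$

## 3. The exponent of the efficient frontier

According to (1.2), the quantity $T^{-1}\log(1+S_T(m))$ would equal $\Lambda$ without the constraint. Its true limit is as follows.

**Theorem 3.1** (*Exponent of the frontier*). *Assume (H1) and (H2). If $m_T>1$ and $T^{-1}\log(m_T-1)\to g\in\mathbb R$, then*

$$
\lim_{T\to\infty}\frac1T\log\big(1+S_T(m_T)\big)=r(g),
$$

*where*

$$
r(g)=\begin{cases}\displaystyle\inf_{p\ge2}\{\Lambda(p)+(p-2)|g|\},& g\le0,\\[2mm]
\displaystyle\sup_{k>0}\{\min(\Gamma(k),r_*)-kg\},& g>0.\end{cases} \tag{3.1}
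$$

*The function $r$ is continuous and nonincreasing, and $0<r(0)=r_*\le\min(\Lambda,H)$. In particular, $V_T(m)=e^{-r_*T+o(T)}$ for each fixed $m>1$.*

We first collect the properties of the rates.

**Lemma 3.2.**

(i) *The function $s\mapsto\Lambda(1/s)$ extends to a continuous positive function on $[0,1/2]$, with value $H$ at $0$. For every $\eta>0$ there is a polynomial $\hat u$ such that $\lambda(p,\hat u(1/p)/p)\ge\Lambda(p)-\eta$ for all $p\ge2$.*

(ii) *There is $p_0\in[2,\infty)$ such that $\sup_v\lambda^+(p,v)=\Lambda(p)$ for $p\ge p_0$. It equals $2$ when $aM\le\sigma^2+\int z^2\nu(dz)$. If $p_0>2$, then $M>0$, $\Lambda(p_0)=\lambda(p_0,1/M)$, and*

$$
\lambda(p,v)\le\lambda(p,1/M)\qquad\text{for }2\le p\le p_0,\ v\le1/M .
$$

**Proof.** (i) Put $\tilde\lambda(s,u)=\lambda(1/s,su)$ for $s>0$, and $\tilde\lambda(0,u)=h(u)$. The integrands are $O(z^2)$ locally uniformly, so $\tilde\lambda$ is continuous on $[0,1/2]\times\mathbb R$. It is strictly concave in $u$, vanishes at $u=0$, and has slope $a>0$ there.

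It also tends to $-\infty$ as $|u|\to\infty$. This is clear for $s>0$. For $s=0$ it holds because

$$
h'(u)=a-\sigma^2u-\int z(1-e^{-uz})\nu(dz)
$$

is negative for large $u$, by (H2). The maximizer is therefore unique, positive and continuous in $s$, and the maximum is positive. Take for $\hat u$ a uniform polynomial approximation of the maximizer.

(ii) Let $v_p>0$ maximize $\lambda(p,\cdot)$. The function $\lambda^+(p,\cdot)$ is concave and $C^1$, and it agrees with $\lambda(p,\cdot)$ on $\{v\ge0:vM\le1\}$. So $v_p$ also maximizes it, with the same value, whenever $v_pM\le1$. If $M=0$, take $p_0=2$. Otherwise consider

$$
d(p)=\frac1p\,\partial_v\lambda(p,1/M)=a-\frac{(p-1)\sigma^2}{M}-\int z\big(1-(1-z/M)^{p-1}\big)\nu(dz).
$$

This function is continuous and nonincreasing, and it is eventually negative by (H2). Let $p_0=\min\{p\ge2:d(p)\le0\}$. All assertions follow from the sign of $d$ and concavity in $v$. □

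**Lemma 3.3.** *The supremum defining $\Gamma(k)$ is attained at some $\theta_k>0$. The function $\Gamma$ is positive, nondecreasing, concave and $C^1$. It satisfies $\Gamma(k)\le Ck$ for a constant $C$, and $\Gamma(k)\to H$ as $k\to\infty$. Given $k,\eta>0$, for all sufficiently large $t$ and every admissible $X$,*

$$
\mathbb P\big(X_t\le e^{(\Gamma'(k)+\eta)t}\big)\ge e^{-(\Gamma(k)-k\Gamma'(k)+\eta)t}. \tag{3.2}
$$

**Proof.** For $\theta\ell<1$ we have $\partial_\theta\phi(k,\theta)=kD_k(\theta)$, where

$$
D_k(\theta)=a-(k+1)\sigma^2\theta-\int z\big(1-(1+\theta z)^{-k-1}\big)\nu(dz).
$$

This is nonincreasing in $\theta$ and $k$, and equals $a$ at $\theta=0$. If $\ell=0$, then $D_0(\theta)<0$ for large $\theta$, by (H2). As $\phi(k,\cdot)$ is upper semicontinuous, maximizers $\theta_k>0$ exist and are bounded in $k$. Thus $0<\Gamma(k)\le ka\theta_k\le Ck$. The limit at infinity follows from $\phi(k,\theta)\le h(k\theta)$ and $\phi(k,u/k)\to h(u)$ for $u>0$.

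By monotone convergence $D_k(\theta_k)\ge0$, with equality unless $\theta_k\ell=1$. In particular, $1+\theta_kz>0$ for $\nu$-a.e. $z$, and $j\mapsto\phi(j,\theta_k)$ is finite and smooth on $(0,k+1)$. Let $g_k$ be its derivative at $j=k$.

Put $X^*=\mathcal E(\theta_kR)$. Then $\log X^*$ is a Lévy process with $\mathbb E[(X_t^*)^{-j}]=e^{-\phi(j,\theta_k)t}$. Define $\mathbb Q$ on $\mathcal F_t$ by the density $e^{\Gamma(k)t}(X_t^*)^{-k}$. Under $\mathbb Q$, the process $\log X^*$ is Lévy with mean $g_k$ per unit time.

Let $G_t=e^{\Gamma(k)t}(X^*_t)^{-k-1}$. By Itô's formula, the drift of $XG$ is

$$
G_{t-}\,(\pi_t-\theta_kX_{t-})\,D_k(\theta_k).
$$

Since jumps cannot make wealth negative, $\ell\pi_t\le X_{t-}$ holds $dt\otimes\mathbb P$-a.e. Hence the drift is nonpositive, and $\mathbb E_{\mathbb Q}[X_t/X_t^*]\le1$. By Markov's inequality and the law of large numbers, the event

$$
\{X_t\le2X_t^*,\ |\log X_t^*-g_kt|\le\eta t\}
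$$

has $\mathbb Q$-probability at least $1/3$ for large $t$, uniformly in $X$. On this event, $d\mathbb P/d\mathbb Q\ge e^{-(\Gamma(k)-kg_k+k\eta)t}$. Since $\eta$ is arbitrary, (3.2) holds with $g_k$ in place of $\Gamma'(k)$.

Apply this bound to $X=\mathcal E(\theta_jR)$, for which $\mathbb E[X_t^{-j}]=e^{-\Gamma(j)t}$. It gives the right inequality in

$$
\phi(j,\theta_k)\le\Gamma(j)\le\Gamma(k)+(j-k)g_k,\qquad j>0.
$$

So $\Gamma$ is concave and differentiable with $\Gamma'(k)=g_k$, and hence $C^1$. A positive concave function on $(0,\infty)$ is nondecreasing. □

### 3.1. A lower bound for the variance

**Proposition 3.4.** *Let $\beta\ge0$ and $\eta>0$. There is $\kappa>0$ such that, for all $t\le T$, all $c>0$ and every admissible $X$, the process $Y=1-X/c$ satisfies*

$$
\mathbb E[Y_T^2]\ge\kappa\,e^{-(W(\beta)+\eta)(T-t)}\,\mathbb P\big(Y_t\ge\tfrac12e^{-\beta(T-t)}\big). \tag{3.3}
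$$

**Proof.** We have $Y\le1$ and $\mathbb E[\sup_{t\le T}Y_t^2]<\infty$. The test functions below are $C^2$, with second derivatives bounded on every half-line $(-\infty,b]$. A nonnegative drift in Itô's formula therefore gives a true submartingale.

Choose $p>2$ with $\Lambda(p)+p\beta\le W(\beta)+\eta/2$. If $p<p_0$ and $\Lambda(p_0)+p_0\beta\le\Lambda(p)+p\beta$, replace $p$ by $p_0$.

Suppose first that $p\ge p_0$. By Lemma 3.2(ii), the function $f(y)=(y^+)^p$ satisfies $\mathcal L^\alpha f\ge-\Lambda(p)f$ for all $\alpha$ and $y>0$. For $y\le0$ this is immediate. Hence

$$
\mathbb E[Y_T^2]\ge\mathbb E[(Y_T^+)^p]\ge e^{-\Lambda(p)(T-t)}\,\mathbb E[(Y_t^+)^p],
$$

which gives (3.3).

It remains to treat the case $2<p<p_0$ with $\Lambda(p)+p\beta<\Lambda(p_0)+p_0\beta$.

*Step 1: a moving scale.* Define

$$
\beta_0=\frac{\Lambda(p)-\Lambda(p_0)}{p_0-p}<\beta,\qquad A=\Lambda(p)+p\beta_0=\Lambda(p_0)+p_0\beta_0 .
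$$

The number $\beta_0$ may be negative. The concave function $P\mapsto\lambda(P,1/M)+P\beta_0$ equals $A$ at $p_0$ and is at most $A$ at $p$. It is thus at most $A$ on $[2,p]$. Lemma 3.2(ii) and the definition of $\Lambda(p)$ now give, for $P\in[2,p]$,

$$
\lambda(P,v)+P\beta_0\le A\qquad\text{if }P=p\ \text{ or }\ v\le1/M. \tag{3.4}
$$

The process $Z_t=e^{\beta_0(T-t)}Y_t$ has controlled generator $\mathcal A^\alpha f=\mathcal L^\alpha f-\beta_0yf'$. Put $A'=A+\eta/2$. We construct $f$ with $(\mathcal A^\alpha+A')f\ge0$ for all $\alpha$ and $y$.

*Step 2: a slowly varying power.* For $0<\delta<1/p$, let

$$
f_0(y)=|y|^p\big(1+\delta|y|^\delta\big)^{-(p-2)/\delta},\qquad P=P(y)=\frac{yf_0'(y)}{f_0(y)}=p-(p-2)\frac{\delta|y|^\delta}{1+\delta|y|^\delta}.
$$

Then $2\le P\le p$ and $-p\delta\le yP'(y)\le0$. Since $y^2f_0''/f_0=P(P-1)+yP'$, the function $f_0$ is convex. Moreover, $f_0(y)\le\delta^{-(p-2)/\delta}y^2$.

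By concavity in $v$ and compactness, there is $U>0$ with $\lambda(P,\pm U)\le-1$ for all $P\in[2,p]$. Let $y\ne0$, $|v|\le U$, $z\in\operatorname{supp}\nu$ and $q=|1-vz|$. Taylor's formula for $\log f_0$ in the variable $\log|y|$, followed by (2.2), gives

$$
\frac{f_0(qy)}{f_0(y)}\ge q^Pe^{-p\delta\log^2q}\ge q^P-p\delta\,q^P\log^2q\ge q^P-C\delta z^2 .
$$

The final bound is trivial if $q=0$. Here and in the next display, $C$ does not depend on $\delta$, $y$ or $v$. It follows that

$$
\mathcal L^{vy}f_0(y)\ge-\big(\lambda(P,v)+C\delta\big)f_0(y),\qquad|v|\le U. \tag{3.5}
$$

By (3.4) and uniform continuity, there is $\delta_1>0$ such that $\lambda(P,v)+P\beta_0\le A+\eta/4$ on the part of $[2,p]\times[-U,U]$ where $P\ge p-\delta_1$ or $v\le(1+\delta_1)/M$. Fix $\delta$ with $p\delta\le\delta_1$ and $C\delta\le\min(1,\eta/4)$.

The left side of (3.5) is convex in $v$, zero at $v=0$, and nonnegative at $\pm U$. So it is nonnegative for $|v|\ge U$. For those $v$ we get $\mathcal A^{vy}f_0\ge-P\beta_0f_0\ge-Af_0$, using (3.4) with $v=0$. Also, $P(y)\ge p-\delta_1$ when $|y|\le1$. Consequently $(\mathcal A^{vy}+A')f_0(y)\ge0$, except possibly when

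$$
|y|>1\quad\text{and}\quad(1+\delta_1)/M<v\le U. \tag{3.6}
$$

In case (3.6), inequality (3.5) still gives $(\mathcal A^{vy}+A')f_0(y)\ge-C_1|y|^{p_0}$ for a constant $C_1$.

*Step 3: penalizing jumps across the target.* Let $f_1(y)=(y^+)^{p_0}$. For $y>0$, Lemma 3.2(ii) gives

$$
(\mathcal A^{vy}+A')f_1(y)\ge\tfrac12\eta\,y^{p_0}.
$$

For $y<0$,

$$
(\mathcal A^{vy}+A')f_1(y)=|y|^{p_0}\int\big((vz-1)^+\big)^{p_0}\nu(dz)\ge0 .
$$

Since $M\in\operatorname{supp}\nu$, the last integral is bounded away from zero for $v\ge(1+\delta_1)/M$. So for large $K$, the function $f=f_0+Kf_1$ satisfies $(\mathcal A^\alpha+A')f(y)\ge0$ for all $\alpha$ and all $y\ne0$. At $y=0$ this holds because $f\ge0$ and $f,f',f''$ vanish there.

*Step 4: conclusion.* The process $e^{A't}f(Z_t)$ is a submartingale. As $Z_T=Y_T\le1$, we have $f(Z_T)\le C_2Y_T^2$ with $C_2$ independent of $T$. Therefore

$$
C_2\,\mathbb E[Y_T^2]\ge e^{-A'(T-t)}\,\mathbb E[f_0(Z_t)].
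$$

On the event in (3.3), $Z_t\ge\frac12e^{-(\beta-\beta_0)(T-t)}$, and this number lies in $(0,1)$. The function $f_0$ increases on $[0,\infty)$ and dominates a positive multiple of $y^p$ on $[0,1]$. Finally,

$$
A'+p(\beta-\beta_0)=\Lambda(p)+p\beta+\eta/2\le W(\beta)+\eta .
$$

This proves (3.3). □

### 3.2. Portfolios attaining the bound

The feedback below imitates the optimal unconstrained portfolio for the $P$-th moment. The order $P$ rises slowly from $2$ at the target to infinity at the barrier.

**Proposition 3.5.** *Let $\beta\ge0$ and $0<\eta<r_*$. There are a Lipschitz function $w$, vanishing outside $(-1,1)$, and a continuous function $f$ on $(-1,1)$ with the following property. The solution of*

$$
dZ_t=-\beta Z_t\,dt-w(Z_{t-})\,dR_t,\qquad Z_0=y\in(-1,1),
$$

*stays in $(-1,1)$ and satisfies $\mathbb E[Z_t^2]\le f(y)e^{-(W(\beta)-\eta)t}$ for all $t\ge0$.*

**Proof.** Take $\hat u$ from Lemma 3.2(i), with error $\eta/2$. Let $K\ge1$ bound $|\hat u(s)z|$ for $s\in[0,1/2]$ and $z\in\operatorname{supp}\nu$. For $0<\delta\le1/(2K)$ and $|y|<1$, set

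$$
f(y)=y^2\big(1-|y|^\delta\big)^{-1/\delta},\qquad n=\frac{|y|^\delta}{1-|y|^\delta},\qquad P=2+n,\qquad v=\frac{\hat u(1/P)}P,
$$

and $w(y)=vy$. Since $1/P=(1-|y|^\delta)/(2-|y|^\delta)$, the factor $v$ is a smooth function of $|y|^\delta\in[0,1]$ that vanishes at $1$. Thus $w$, extended by zero, is Lipschitz. The function $f$ is $C^2$ on $(-1,1)$, and

$$
yf'=Pf,\qquad y^2f''=\big(P(P-1)+\delta n(n+1)\big)f\le\big(P(P-1)+\delta P^2\big)f. \tag{3.7}
$$

Let $y\ne0$, $z\in\operatorname{supp}\nu$ and $q=|1-vz|$. Then $|q-1|\le K/P$, so

$$
\frac{1-|qy|^\delta}{1-|y|^\delta}=1-n(q^\delta-1)\ge1-\delta K\ge\frac12. \tag{3.8}
$$

In particular, no jump leaves $(-1,1)$.

Put $\psi(s)=-\log(1-n(e^s-1))$. For $q>0$ we have $f(qy)/f(y)=q^2e^F$, where $F=\psi(\delta\log q)/\delta$. Now $\psi(0)=0$ and $\psi'(0)=n$. By (3.8), between $0$ and $\delta\log q$ we have

$$
0\le\psi'\le2n+1,\qquad0\le\psi''=\psi'(1+\psi')\le4P^2 .
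$$

Hence $F\le2K$ and $0\le F-n\log q\le2\delta P^2\log^2q$. Together with (2.2), this gives

$$
\frac{f(qy)}{f(y)}\le q^P+2e^{2K}\delta P^2(q\log q)^2\le q^P+C\delta z^2, \tag{3.9}
$$

where $C$ is independent of $\delta$ and $y$. The final bound also holds for $q=0$.

Since $Pv$ is bounded, (3.7) and (3.9) yield, for small $\delta$,

$$
\mathcal L^{w(y)}f(y)-\beta yf'(y)\le-\big(\lambda(P,v)+P\beta-C'\delta\big)f(y)\le-(W(\beta)-\eta)f(y).
$$

At $y=0$ both sides vanish.

Let $\tau_j=\inf\{t:|Z_t|\ge1-1/j\}$. By (3.8) and Itô's formula, $e^{(W(\beta)-\eta)t}f(Z_t)$ stopped at $\tau_j$ is a nonnegative supermartingale. As $f(y)\to\infty$ when $|y|\to1$, it follows that $\tau_j\to\infty$ almost surely. Fatou's lemma and the inequality $f(y)\ge y^2$ complete the proof. □

### 3.3. Proof of Theorem 3.1

Lemma 3.2(i) gives $0<r_*\le\min(\Lambda,H)$. The first branch of (3.1) is finite and concave, and the second is finite, nonnegative and convex. Both are nonincreasing in $g$ and tend to $r_*$ at zero; for the second we use $\Gamma(k)\to H\ge r_*$. So $r$ is continuous and nonincreasing.

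Since $S_T$ is monotone and $r$ is continuous, it suffices to prove each asymptotic inequality for $g\ne0$, along one family of targets with exponent $g$. An arbitrary family can then be compared with those of nearby exponents.

*The case $g=-\beta<0$.* Here $r(g)=W(\beta)-2\beta\ge r_*$.

For the upper bound on $S_T$, take $c=m=1+e^{-\beta T}$. Then $Y_0\ge\frac12e^{-\beta T}$. Proposition 3.4 with $t=0$ gives $V_T(m)\ge\kappa e^{-(W(\beta)+\eta)T}$, that is, $S_T(m)\le\kappa^{-1}e^{(r(g)+\eta)T}$.

For the lower bound, take $Z$ from Proposition 3.5 with $Z_0=1/2$, and put

$$
c=1+\tfrac12e^{-\beta T},\qquad m=1+\tfrac14e^{-\beta T},\qquad X_t=c-e^{-\beta(T-t)}Z_t .
$$

Then $X_0=1$, $X>0$, and $dX_t=e^{-\beta(T-t)}w(Z_{t-})dR_t$, so $X$ is admissible. Moreover,

$$
\mathbb E[(c-X_T)^2]\le f(1/2)\,e^{-(W(\beta)-\eta)T},
$$

which is below $(c-m)^2$ for large $T$. By (2.1), $S_T(m)$ is at least a positive multiple of $e^{(r(g)-\eta)T}$.

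*The case $g>0$: upper bound on $S_T$.* Suppose first that $r(g)>0$. By Lemma 3.3, the supremum in (3.1) is attained at some $k>0$. At this point,

$$
\text{either}\quad\Gamma(k)<r_*,\ \Gamma'(k)=g,\qquad\text{or}\quad\Gamma(k)=r_*,\ \Gamma'(k)\ge g. \tag{3.10}
$$

Let $0<s<g/\Gamma'(k)\le1$, and take $\eta$ so small that $s(\Gamma'(k)+\eta)<g$. Put $t=sT$ and $c=m=e^{gT}$. For large $T$, the event in (3.2) is contained in $\{Y_t\ge1/2\}$. Combining (3.2) with Proposition 3.4 for $\beta=0$ gives

$$
\frac{V_T(m)}{m^2}\ge\kappa\exp\Big(-T\big[(1-s)r_*+s\big(\Gamma(k)-k\Gamma'(k)\big)+\eta\big]\Big).
$$

Let $\eta\downarrow0$ and then $s\uparrow g/\Gamma'(k)$. In both cases of (3.10), the bracket tends to $\min(\Gamma(k),r_*)-kg=r(g)$.

If $r(g)=0$, apply this bound to exponents increasing to the first zero of $r$, and use the monotonicity of $S_T$.

*The case $g>0$: lower bound on $S_T$.* We may assume $r(g)>0$. Choose $k$ and $\eta$ such that $\bar r=\min(\Gamma(k),r_*-\eta)>kg$. Put $m=e^{gT}$, $c=2m$ and $\varepsilon=1/(2+2\theta_kM)$, and let $T$ be so large that $\varepsilon c>1$.

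Follow $X^*=\mathcal E(\theta_kR)$ until $\tau=\inf\{t:X^*_t\ge\varepsilon c\}$. Up to and including that time, $X^*\le c/2$. Stopping the martingale $e^{\Gamma(k)t}(X_t^*)^{-k}$ therefore gives

$$
\mathbb E[e^{\Gamma(k)\tau}]\le(c/2)^k.
$$

From time $\tau$ on, let $Y=1-X/c$ follow the equation of Proposition 3.5 with $\beta=0$. The resulting wealth is admissible, and $Y_\tau\in[1/2,1-\varepsilon]$. By the strong Markov property,

$$
\mathbb E[Y_T^2\mid\mathcal F_\tau]\le Ce^{-\bar r(T-\tau)}\quad\text{on }\{\tau\le T\},
$$

with $C\ge1$ independent of $T$. The same bound holds on $\{\tau>T\}$, where $Y_T^2\le1$. Thus

$$
\mathbb E[(c-X_T)^2]\le Cc^{2+k}e^{-\bar rT}.
$$

For large $T$, (2.1) applies and shows that $S_T(m)$ is at least a positive multiple of $e^{(\bar r-kg)T}$. Optimizing over $k$ and $\eta$ finishes the proof. □

## 4. An application to the mean-variance problem

We now measure how much of (1.2) survives the constraint. The first result concerns fixed targets.

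**Theorem 4.1.** *Under (H1) and (H2), the following statements hold.*

(i) *If $aM\le\sigma^2+\int z^2\nu(dz)$, then $r_*=H$. This includes all markets without upward jumps.*

(ii) *Let $a=\sigma=1$ and $\nu=e^{-\sqrt M}\delta_M$, with $M\ge4$. As $M\to\infty$ we have $\Lambda\to1$ and $H\to1/2$, whereas*

$$
r_*\le9/\sqrt M .
$$

(iii) *If $a=2$, $\nu=\delta_1$ and $0<\sigma^2\le1/10$, then $r_*=\Lambda$.*

(iv) *The set of values of $r_*/\Lambda$ is exactly $(0,1]$, even among markets with $\sigma>0$ and a single positive jump size.*

**Proof.** (i) Here $p_0=2$. Since $((1-x/p)^+)^p\le e^{-x}$, Lemma 3.2(ii) gives $\Lambda(p)\ge\lambda^+(p,u/p)\ge h(u)$ for all $u$ and $p\ge2$. Hence $r_*\ge H$.

(ii) The limits follow from $\Lambda=(1+M^2e^{-\sqrt M})^{-1}$ and $1/2\ge H\ge h(1)\ge1/2-Me^{-\sqrt M}$.

Take $p=\sqrt M$ and write $x=vM$. If $x\le9$, then $\lambda(p,v)\le pv\le9/\sqrt M$. If $x\ge9$, the jump integral in $\lambda$ is at least

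$$
\big((x-1)/e\big)^p\ge(x/4)^p\ge px/4\ge pv,
$$

so $\lambda(p,v)\le0$. Thus $r_*\le\Lambda(\sqrt M)\le9/\sqrt M$.

(iii) In this market,

$$
\lambda(p,v)=pv+1-|1-v|^p-\tfrac12p(p-1)\sigma^2v^2 .
$$

For $v_2=2/(1+\sigma^2)$ we have $\lambda(2,v_2)=\Lambda<4$ and $\lambda(4,v_2)\ge8/1.1-2.4>4$. Concavity in $p$ gives $\Lambda(p)\ge\Lambda$ on $[2,4]$. For $p\ge4$, we have $\lambda(p,4/p)\ge5-e^{-4}-8\sigma^2>4$.

(iv) When $\sigma>0$, the maximizer of $\tilde\lambda(s,\cdot)$ lies in $[0,4a/\sigma^2]$. So $r_*=\min_s\max_u\tilde\lambda(s,u)$ depends continuously on $a$, $\sigma$, the jump size and the jump intensity. These parameters range over a connected set. The claim follows from (ii), (iii) and $0<r_*\le\Lambda$. □

**Remark 4.2.** In (ii), every fixed moment of $\nu$ tends to zero. The return process converges to that of a Black–Scholes market with $r_*=1/2$, yet its own exponent tends to zero. The cause is that surplus wealth cannot be discarded. Indeed, $X=\mathcal E(\theta_kR)$ satisfies $\mathbb P(X_T<c)\le c^ke^{-\Gamma(k)T}$. If withdrawals were allowed, as in [5], the payoff $\min(X_T,c)$ would achieve exponents arbitrarily close to $H$.

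Next we identify the targets for which (1.2) has the correct exponent.

**Corollary 4.3.** *Under (H1) and (H2), $r(g)=\Lambda$ if and only if $g\le-\beta_*$, where*

$$
\beta_*=\sup_{p>2}\frac{(\Lambda-\Lambda(p))^+}{p-2}<\infty .
$$

**Proof.** For $g\le0$ this restates (3.1). On $[0,\infty)$ the function $r$ is convex, and it vanishes eventually because $\Gamma(k)\le Ck$. So $r(g)<r_*\le\Lambda$ for $g>0$.

For finiteness, let $v_2$ maximize $\lambda(2,\cdot)$. The formula for $\lambda(p,v_2)$ defines a finite concave function of $p>1$, which is therefore Lipschitz on $[2,3]$. Since $\Lambda(p)\ge\lambda(p,v_2)$, the quotient is bounded on $(2,3]$. For $p\ge3$ it is at most $\Lambda$. □

Finally we turn to the objective (4.4) of [4]. Let $\rho\ge0$ be the interest rate, and let $x_t=x_0e^{\rho t}X_t$ be the undiscounted wealth. For fixed $x_0,\mu>0$, the optimal gain over holding the bond is

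$$
\Delta_T=\sup_{X\text{ admissible}}\big\{\mathbb E[x_T]-\mu\operatorname{Var}[x_T]\big\}-x_0e^{\rho T}.
$$

The formulas of [4, Theorem 4.3] would give $\Delta_T=(e^{\Lambda T}-1)/(4\mu)$.

**Theorem 4.4.** *Under (H1) and (H2), $T^{-1}\log\Delta_T$ converges to the unique solution $\chi$ of*

$$
\chi=r(\chi-\rho).
$$

*We have $0<\chi\le\Lambda$, with $\chi=\Lambda$ if and only if $\rho\ge\Lambda+\beta_*$.*

**Proof.** The function $r$ is continuous, nonincreasing and at most $\Lambda$, and $r(-\rho)>0$. This gives existence, uniqueness and the bounds on $\chi$. The criterion for equality follows from Corollary 4.3.

Means $m\le1$ give no positive gain. For $m>1$, the supremum of the gain is

$$
\xi\Big(1-\frac{\mu\xi}{S_T(m)}\Big),\qquad\xi=x_0e^{\rho T}(m-1),
$$

interpreted as $-\infty$ if $S_T(m)=0$. Take $m=1+e^{gT}$.

If $\rho+g<\chi$, then $r(g)\ge\chi>\rho+g$. By Theorem 3.1, $\xi/S_T(m)\to0$. Hence $\Delta_T\ge\frac12x_0e^{(\rho+g)T}$ for large $T$.

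If $\rho+g>\chi$, then $r(g)\le\chi<\rho+g$. For large $T$ the gain is negative at $m$, and by monotonicity of $S_T$ at every larger target. Hence $\Delta_T\le x_0e^{(\rho+g)T}$.

Letting $g\to\chi-\rho$ proves the limit. □

**Remark 4.5.** Without jumps, $H=\Lambda/2$, $\Lambda(p)=Hp/(p-1)$ and $\Gamma(k)=Hk/(k+1)$. Then $r_*=\Lambda/2$, and $r(g)=(\sqrt H-\sqrt g)^2$ for $0\le g\le H$. For $\rho\le H$ this gives $\chi=(H+\rho)^2/(4H)$, which is $\Lambda/8$ at zero interest. This special case can also be derived from the explicit solution in [2].

## 5. Conclusion

For one stock with constant coefficients and bounded jumps, under (H2), we have found the exact exponent of the mean-variance frontier with nonnegative wealth. The lower bound on the variance holds for all admissible portfolios, and feedback portfolios match it on the exponential scale. Unlike the unconstrained frontier, the answer is not determined by the mean and variance of the return. Subexponential factors, time-dependent coefficients and several stocks are not treated. The restriction to one stock enters the lower bound through Lemma 3.2(ii).
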